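\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=27mm]{geometry}

\newcommand{\exn}{{\bf E}}
\newcommand{\pr}{{\bf P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ep}{\varepsilon}
\newcommand{\deq}{\stackrel{d}{=}}
\newcommand{\gE}{\gamma_{\rm E}}

\newtheorem*{theo}{Theorem}
\newtheorem{lem}{Lemma}

\title{On the small ball constant of fractional Brownian motion with small Hurst parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\kappa_H$ be the constant in the small ball asymptotics
$\ln\pr(\max_{[0,1]}|B^H|\le\ep)\sim-\kappa_H\ep^{-1/H}$ for the fractional Brownian motion $B^H$. We prove that, as $H\to0$, the ratio $\kappa_H/(\exn\max_{[0,1]}B^H)^{1/H}$ tends to
$2\pi^{-3/2}\Gamma(3/4)^2e^{7/4-\gE}=1.7426\ldots$, where $\gE$ is Euler's constant. For the process sampled with step $1/n$, where $2H\ln n\to g\in(0,1)$, we find in closed form the limiting exponential rate of exit from a strip whose boundaries are at the extreme value level for $n$ observations.
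\end{abstract}

\section{Introduction}

Let $\{B^H_x\}_{x\ge0}$ be a fractional Brownian motion (fBM) with Hurst parameter $H\in(0,1)$, that is, a continuous centered Gaussian process with $B_0^H=0$ and $\exn(B^H_x-B^H_{x'})^2=|x-x'|^{2H}$. Two basic characteristics of its extremes are the mean of $\overline{B^H}:=\max_{0\le x\le1}B^H_x$ and the small ball constant
\begin{equation}\label{kappa}
\kappa_H:=-\lim_{\ep\to0}\ep^{1/H}\ln\pr\Bigl(\max_{[0,1]}|B^H|\le\ep\Bigr)
=-\lim_{N\to\infty}\frac1N\ln\pr\Bigl(\max_{[0,N]}|B^H|\le1\Bigr).
\end{equation}
Li and Linde~\cite{LiLi} proved that this limit exists in $(0,\infty)$. It is the rate at which the fBM leaves the unit strip, and $\kappa_H^H$ is the constant in Chung's law of the iterated logarithm (see~\cite{MoRo,LiSh}). The only known value is $\kappa_{1/2}=\pi^2/8$.

We are concerned with small $H$, a range that is used in volatility modelling~\cite{GJR}. There $\exn\overline{B^H}$ is of the order $H^{-1/2}$~\cite{BMNZ1,BMNZ2}, and so is $\kappa_H^H$ by the bounds of Shao~\cite{Sh}. The latter bounds leave $\kappa_H$ undetermined by a factor exponential in $1/H$. For the Pickands constant, which plays the same role for the upper tail, the corresponding exponential rate was found only recently~\cite{Pick}.

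Borovkov and Zhitlukhin~\cite{BoZh} studied the fBM observed at $n$ points. They showed that, for the uniform grid with $n\to\infty$ and $H(\ln n)^2\to0$, the maximum behaves to the first order as if the observations were independent $N(0,1/2)$ variables with a common normal shift. For such variables, the rate of exit from the strip $[-u,u]$ is about $2n(1-\Phi(\sqrt2u))$ per $n$ observations, $\Phi$ being the standard normal distribution function. This rate is of order one exactly when $u$ is near the expected maximum. That suggests a link between the two characteristics above, and raises the question of what the dependence between the observations does to the rate.

We answer this question for grids with $2H\ln n\to g\in(0,1)$ and for continuous time. In the second case the answer determines $\kappa_H$, up to a factor $1+o(1)$, in terms of $\exn\overline{B^H}$.

The proof uses the fact that, up to an additive constant, $H^{-1/2}B^H$ approaches a log-correlated field~\cite{NeRo,HaNe}. The exits through the two sides of the strip become conditionally Poisson, with intensities given by two Gaussian multiplicative chaoses with opposite parameters. We identify the exit rate with the free energy of this pair, which is known in physics as the boundary sinh-Gordon model (see~\cite{BOW} for the two-dimensional model). Several ideas come from earlier work. Our limit lemma in continuous time is a counterpart of the theorem of Maillard and Zeitouni~\cite{MaZe} on branching Brownian motion with decreasing variance. Its proof uses the tightness argument of Dekking and Host~\cite{DeHo} and the Laplace transform method of Carr and Chmaj~\cite{CaCh}. The free energy is computed from two formulas of the physics literature. One is a sum over partitions, obtained with the replica method by Cao and Le~Doussal~\cite{CaLD} following~\cite{FLS}. The other is a Wronskian representation, see Lukyanov~\cite{Lu}. The cases that we need are proved in the Appendix.

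\section{The main result}

For $g\in(0,1]$ and $\mu>0$, set
\begin{equation}\label{fg}
J(g):=\frac{2(1+g)}{g\sqrt\pi}\,\Gamma\Bigl(\frac{2+g}{2+2g}\Bigr)\Gamma\Bigl(\frac{1+2g}{2+2g}\Bigr),
\qquad
f_g(\mu):=\frac{J(g)}{2\pi}\,(2\pi g\mu)^{1/(1+g)}.
\end{equation}
Denote by $\underline\kappa_H(n,u)$ and $\overline\kappa_H(n,u)$ the lower and upper limits, as $N\to\infty$, of
\[
-\frac1N\ln\pr\Bigl(\max_{0\le i\le nN}|B^H_{i/n}|\le u\Bigr),
\]
and by $\gE=0.5772\ldots$ Euler's constant.

\begin{theo}
{\rm (i)} One has
\begin{equation}\label{main}
\lim_{H\to0}\frac{\kappa_H}{(\exn\overline{B^H})^{1/H}}
=K_*:=\frac{2\,\Gamma(3/4)^2\,e^{7/4-\gE}}{\pi^{3/2}}=1.7426\ldots
\end{equation}

\smallskip

{\rm (ii)} Let $H\to0$, $n\in\N$ and $u>0$ vary along a sequence such that
\begin{equation}\label{regime}
2H\ln n\to g\in(0,1),\qquad n\bigl(1-\Phi(\sqrt2\,u)\bigr)\to\mu\in(0,\infty).
\end{equation}
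Then both $\underline\kappa_H(n,u)$ and $\overline\kappa_H(n,u)$ converge to $f_g\bigl(\mu/\Gamma(1-g)\bigr)$.
\end{theo}

The proof also shows that $\sqrt H\,\exn\overline{B^H}\to\sqrt2$. Hence the constant in Chung's law satisfies $\kappa_H^H\sim\sqrt{2/H}$ and, more precisely,
\[
\kappa_H^H=\exn\overline{B^H}+\sqrt{2H}\,\ln K_*+o(\sqrt H)\quad\mbox{as}\quad H\to0.
\]
For comparison, at $H=1/2$ the ratio in~\eqref{main} equals $\pi^3/16=1.9378\ldots$

The limit in part~(ii) tends to $2\mu$ as $g\to0$, which is the value for independent observations. For $g>0$ it is proportional to $\mu^{1/(1+g)}$, so the dependence changes the exponent as well as the constant. The constant in part~(i) comes from the endpoint $g=1$ of the same family:
\begin{equation}\label{mustar}
K_*=f_1(\mu_*),\qquad \mu_*:=e^{7/2-2\gE}/(2\pi).
\end{equation}
We do not treat grids with $\liminf 2H\ln n\ge1$, and we obtain no rates of convergence.

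\section{The proof of the theorem}

Throughout, $H\le1/8$ and $T\in\N$. The letter $C$ denotes positive constants that do not depend on $H$, nor on the variables $t$, $y$, $\ell$ used below. We always write $\gamma:=\sqrt{2g}$.

Two inequalities for a centered Gaussian process $X$ and even log-concave functionals $F,F'\ge0$ will be used. Anderson's inequality states that $\exn F(X+h)\le\exn F(X)$, and Royen's inequality~\cite{Ro} states that $\exn F(X)F'(X)\ge\exn F(X)\,\exn F'(X)$.

\subsection{Decomposition in scales}

Fix a smooth even $\varphi\ge0$ supported in $[-1/2,1/2]$ with $\int\varphi^2=1$, and put $k:=\varphi*\varphi$. Let $W$ be a white noise on $\R^2$, and let $\F_t$ be generated by its restriction to $\R\times[0,t]$. For $H\ge0$ set
\begin{align*}
X^H_t(x)&:=\int_0^t\!\!\int_\R e^{s/2-Hs}\varphi(e^s(x-z))\,W(dz,ds),\\
Y^H(x)&:=\int_{-\infty}^0\int_\R e^{s/2-Hs}\bigl[\varphi(e^s(x-z))-\varphi(e^sz)\bigr]W(dz,ds).
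\end{align*}
Write $X_t:=X^0_t$ and, for $H>0$, $X^H:=X^H_\infty$. The process $X_t^H$ is stationary with covariance $\int_0^te^{-2Hs}k(e^sx)\,ds$. Its restrictions to sets at distance at least~$1$ are therefore independent. By computing the variance of the increments, we see that one can take
\begin{equation}\label{dec}
\sqrt{c_H}\,B^H_x=X^H(x)-X^H(0)+Y^H(x),
\end{equation}
where
\[
c_H:=2\int_0^\infty\frac{1-k(r)}{r^{1+2H}}\,dr=\frac1H-2\ln R+o(1),\qquad
\ln R:=-\int_0^1\frac{1-k(r)}r\,dr.
\]
Moreover,
\begin{equation}\label{self}
X^H(x)=X^H_t(x)+e^{-Ht}\widetilde X^H(e^tx),
\end{equation}
where $\widetilde X^H$ is a copy of $X^H$ independent of $\F_t$.

The processes $Y^H$ and $X^H_t$, $t<\infty$, are smooth, and $\exn(Y^H(x)-Y^H(x'))^2\le C|x-x'|$. As $H\to0$, we have $Y^H\to Y^0$ in probability and $X^H_t=e^{-Ht}X_t+H\int_0^te^{-Hs}X_s\,ds\to X_t$ a.s., both locally uniformly.

The $j$th derivative of $X^H_t$, $j\ge1$, has variance at most $C_je^{2jt}$. So the maximum of $e^{-t}|(X^H_t)'|$ over an interval of length $e^{-t}$ has a Gaussian tail, uniformly in $t$ and $H$. It follows that
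\begin{gather}
\exn\exp\Bigl(\theta\max_{[0,e^{-t}]}X^H_t\Bigr)\le Ce^{\theta^2t/2},\qquad0\le\theta\le3,\label{exp}\\
\max_{[0,T]}|(X^H_t)'|\le C\sqrt t\,e^t,\label{grad}
\end{gather}
where \eqref{grad} holds in the mean for $t\ge1$, and also with probability tending to one as $t\to\infty$. To get~\eqref{exp}, tilt the measure by $e^{\theta X^H_t(0)}$; this shifts $X^H_t(x)-X^H_t(0)$ downwards.

\subsection{Facts on multiplicative chaos}

Let $g\in(0,1)$. To a centered Gaussian field $X$ with covariance $-\ln|x-x'|+q(x,x')$, where $q$ is smooth, we attach the measures
\begin{equation}\label{chaos}
\Gamma(1-g)\,e^{gq(x,x)}:\!e^{\pm\gamma X(x)}\!:dx.
\end{equation}
Here the colons denote the multiplicative chaos with mean $dx$. It has no atoms and does not depend on the approximation used to define it~\cite{RhVa,Be}. With the normalization~\eqref{chaos}, the renormalizing factor in a convolution approximation does not depend on $q$. Hence adding a smooth process $V$ to $X$ multiplies these measures by $e^{\pm\gamma V}$.

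For the field $X_\infty$ one has $q(x,x)=\ln R$, and the measures~\eqref{chaos} are
\[
M^g_\pm(dx):=\Gamma(1-g)R^g\lim_{t\to\infty}e^{\pm\gamma X_t(x)-gt}dx.
\]
We will use the following known results.

\smallskip
(A) If $1<r<1/g$ and $I$ is an interval of length $|I|\le2$, then
$\exn\bigl(\int_Ie^{\gamma X_t-gt}dx\bigr)^r\le C|I|^{r-gr(r-1)}$ for all $t$~\cite{RhVa}.

\smallskip
(B) As $t\to\infty$, the measures $(\sqrt2t\mp X_t)e^{\pm\sqrt2X_t-t}dx$ converge a.s.\ to atomless positive measures of full support~\cite{DRSV}. As $g\uparrow1$, the $M^g_\pm$ converge in probability to a fixed positive multiple of these limits~\cite[Section~3]{Po}. We put $M^1_\pm:=\lim_{g\uparrow1}M^g_\pm$.

\smallskip
(C) One has $t^{-1}\max_{[0,1]}X_t\to\sqrt2$ in probability~\cite{Ma}, and so in the mean by Gaussian concentration. For $\beta>\sqrt2$, the variables $t^{3\beta/(2\sqrt2)}\int_0^1e^{t-\beta(\sqrt2t-X_t)}dx$ converge in distribution~\cite[Theorem~2.2]{MRV}.

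\smallskip
(D) Let $I^*_g$ be the mass that~\eqref{chaos} gives to $[0,1]$ when $q=0$. Then, for $s<1$,
\[
\lim_{g\uparrow1}\exn(I^*_g)^s=\frac{G(4-2s)}{G(1-s)\,G(2-s)^2\,G(4-s)},
\]
where $G$ is the Barnes function~\cite[Corollary~1.2 and Section~1.4]{ReZh}.

\subsection{Reduction to a bounded interval}

Let $\tau$ be either $\R$ or $n^{-1}\Z$, and put
\begin{align*}
P_T(U)&:=\pr\bigl(|X^H|\le U\mbox{ on }[0,T]\cap\tau\bigr),\\
\Theta_g(\mu,T)&:=\exn\exp\bigl(-\mu(M^g_++M^g_-)([0,T])\bigr).
\end{align*}
Let $\underline r(U)$ and $\overline r(U)$ be the lower and upper limits, as $N\to\infty$, of
\[
-N^{-1}\ln\pr\bigl(\sqrt{c_H}\,|B^H|\le U\mbox{ on }[0,N]\cap\tau\bigr).
\]
The theorem follows from four lemmas.

\begin{lem}\label{L1}
For $U>\delta>0$ and a constant $C_\delta$ depending only on $\delta$,
\[
-\frac{\ln P_T(U)}{T+1}\le\underline r(U)\le\overline r(U)\le-\frac{\ln P_T(U-\delta)}T+C_\delta .
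\]
\end{lem}

\begin{lem}\label{L2}
For $g\in(0,1]$, all limit points of $-\ln\Theta_g(\mu,T)/f_g(\mu)$ as $\mu\to\infty$ lie in $[T,T+1]$.
\end{lem}

\begin{lem}\label{L3}
Let $\tau=\R$ and $m:=\sqrt{c_H}\,\exn\overline{B^H}$. As $H\to0$, one has $Hm\to\sqrt2$ and
$P_T(m+y)\to\Theta_1(\mu_*e^{-\sqrt2y},T)$ for all $y\in\R$.
\end{lem}

\begin{lem}\label{L4}
Let $\tau=n^{-1}\Z$ and let~\eqref{regime} hold. Then
$P_T(\sqrt{c_H}\,u+y)\to\Theta_g(\mu e^{-\gamma y}/\Gamma(1-g),T)$ for all $y\in\R$.
\end{lem}

\begin{proof}[Proof of the theorem]
(i) Denote the ratio in~\eqref{main} by $K_H$. By~\eqref{kappa} and self-similarity,
\[
\underline r(m+y)=\overline r(m+y)=K_H(1+y/m)^{-1/H}=K_H\bigl(e^{-y/\sqrt2}+o(1)\bigr).
\]
By Lemmas~\ref{L1} and~\ref{L3}, all limit points of $K_H$ lie between
\[
-e^{y/\sqrt2}\,\frac{\ln\Theta_1(\mu_*e^{-\sqrt2y},T)}{T+1}
\quad\mbox{and}\quad
e^{y/\sqrt2}\Bigl(C_\delta-\frac{\ln\Theta_1(\mu_*e^{-\sqrt2(y-\delta)},T)}T\Bigr).
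\]
Let $y\to-\infty$ and use Lemma~\ref{L2}. The bounds become $\frac T{T+1}f_1(\mu_*)$ and $\frac{T+1}Te^{\delta/\sqrt2}f_1(\mu_*)$. It remains to let $T\to\infty$ and $\delta\to0$ and to recall~\eqref{mustar}.

(ii) For $L\in\N$, self-similarity gives $\underline\kappa_H(n,u)=L^{-1}\underline\kappa_H(nL,uL^{-H})$, and the same for $\overline\kappa_H$. Since $u^2\sim\ln n$, the pair $(nL,uL^{-H})$ satisfies~\eqref{regime} with $\mu L^{1+g}$ in place of $\mu$. Put $\mu':=\mu/\Gamma(1-g)$. By Lemmas~\ref{L1} and~\ref{L4}, all limit points of $\underline\kappa_H(n,u)$ and $\overline\kappa_H(n,u)$ lie between
\[
-\frac{\ln\Theta_g(\mu'L^{1+g},T)}{L(T+1)}
\quad\mbox{and}\quad
\frac{C_\delta}L-\frac{\ln\Theta_g(\mu'e^{\gamma\delta}L^{1+g},T)}{LT}.
\]
As $f_g(\mu'L^{1+g})=Lf_g(\mu')$, we conclude by Lemma~\ref{L2}, letting first $L\to\infty$ and then $T\to\infty$ and $\delta\to0$.
\end{proof}

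\begin{proof}[Proof of Lemma~\ref{L1}]
The restriction of $X^H$ to $[1,N]$ is independent of $Y^H-X^H(0)$. By~\eqref{dec} and Anderson's inequality, the probability defining $\underline r(U)$ is at most
\[
\pr\bigl(|X^H|\le U\mbox{ on }[1,N]\cap\tau\bigr)\le P_T(U)^{\lfloor N/(T+1)\rfloor},
\]
where we used blocks of length $T$ separated by unit gaps. By Royen's inequality, the same probability is at least
\[
P_T(U-\delta)^{\lceil N/T\rceil}\,\pr\bigl(|X^H(0)|\le\delta/2\bigr)\,\pr\Bigl(\max_{[0,N]}|Y^H|\le\delta/2\Bigr).
\]
Since $\exn(Y^H(x)-Y^H(x'))^2\le C|x-x'|$, Talagrand's entropy bound (see~\cite[Section~3]{LiSh}) shows that the last factor is at least $e^{-CN/\delta^2}$ for large $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
For $L\ge2$, let $X^\circ_t$ be the fields on the circle $\R/L\Z$ obtained by periodizing the covariances of $X_t$. On arcs of length at most $L-1$ they have the same joint law as the $X_t$. So they define measures $M^\circ_\pm$ analogous to $M^g_\pm$, for all $g\in(0,1]$. Write $\Theta^\circ_L(\mu)$ for the analogue of $\Theta_g(\mu,T)$ for the whole circle.

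The functionals $\exp(-c\int\cosh\gamma X_t^\circ)$, $c>0$, are even and log-concave. Hence the inequalities of Anderson and Royen apply to them, and persist in the limits $t\to\infty$ and $g\uparrow1$. Restricting to an arc, or splitting the circle into two halves, we get
\[
\Theta^\circ_{T+1}(\mu)\le\Theta_g(\mu,T)\le\Theta^\circ_{2T}(\mu)^{1/2}.
\]
It thus suffices to show that $-\ln\Theta^\circ_L(\mu)\sim Lf_g(\mu)$.

For $j\ne0$, the $j$th Fourier coefficient of the covariance of $X^\circ_\infty$ is $(2\pi|j|)^{-1}\int_0^{2\pi|j|/L}\widehat k$. As $\widehat k\ge0$ and $\int_0^\infty\widehat k=\pi$, it falls short of $1/(2|j|)$ by a rapidly decreasing amount. The numbers $1/(2|j|)$ are the Fourier coefficients of $-\ln|2\sin(\pi x/L)|$. Therefore
\[
X^\circ_\infty+V\deq\Xi(2\pi\,\cdot/L)+\zeta,
\]
with independent summands on each side, where $V$ is a smooth centered Gaussian process, $\zeta$ is a centered normal variable and $\Xi$ is the field from the Appendix. Put
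\[
F_c:=\int e^{c+\gamma V}dM^\circ_++\int e^{-c-\gamma V}dM^\circ_-,\qquad c\in\R.
\]
For $g<1$, in the notation of the Appendix,
$F_c\deq L(L/2\pi)^g(e^{c+\gamma\zeta}Q_++e^{-c-\gamma\zeta}Q_-)$. By~\eqref{FB},
\begin{equation}\label{dom}
\exn e^{-\mu F_c}\le\exn F_c^{-1}\le Ce^{-|c|},\qquad\mu\ge1,
\end{equation}
uniformly in $g$. By Lemma~\ref{LA},
\begin{equation}\label{Zint}
\ln\int_\R\exn e^{-\mu F_c}dc=\ln Z_g\bigl(\mu L(L/2\pi)^g\bigr)=-Lf_g(\mu)+O(1),\qquad\mu\to\infty,
\end{equation}
uniformly as $g\uparrow1$. By dominated convergence, the bound $Ce^{-|c|}$ in~\eqref{dom} and the asymptotics of the integral in~\eqref{Zint} hold for $g=1$ too.

Fix $\ep\in(0,1)$. Anderson's inequality gives $\exn e^{-\mu F_c}\le\Theta^\circ_L(\mu)$. Combining this with~\eqref{dom} for the upper bound, we obtain
\[
2\ep\,\pr(\gamma\max|V|\le\ep)\,\Theta^\circ_L(\mu e^{2\ep})
\le\int_\R\exn e^{-\mu F_c}dc
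\le\Theta^\circ_L(\mu)^{1-\ep}\int_\R(Ce^{-|c|})^\ep dc.
\]
As $\ep$ is arbitrary, the claim follows from~\eqref{Zint}.
\end{proof}

\subsection{Continuous time: the proof of Lemma~\ref{L3}}

Put $S_\ell:=\max_{[0,\ell]}X^H$. From~\eqref{dec} and Jensen's inequality,
\begin{equation}\label{ES}
\exn S_1\ge m-C,\qquad\exn S_\ell\le\ell^Hm.
\end{equation}

\emph{Step 1: the limit of $Hm$.} Let $e^t\ge3$ be an integer, and split $[0,1]$ into $e^t$ equal cells. Set $\Lambda:=\ln\exn e^{\sqrt2S_1}$. Bounding the maximum over the cells by the sum, we get from~\eqref{self}, \eqref{exp} and Jensen's inequality that $\Lambda\le2t+C+e^{-Ht}\Lambda$. Since $\sqrt2\,\exn S_1\le\Lambda$, this gives $\limsup Hm\le\sqrt2+C/t$.

Looking only at the cell where $X^H_t$ attains its maximum, we get from~\eqref{self} and~\eqref{grad} that
\[
\exn S_1\ge\exn\max_{[0,1]}X^H_t-C\sqrt t+e^{-Ht}\exn S_1.
\]
So $\liminf Hm\ge t^{-1}\exn\max_{[0,1]}X_t-C/\sqrt t$. By (C), $Hm\to\sqrt2$.

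\medskip
\emph{Step 2: compactness.} Let $\xi:=S_1-m$. The intervals $[2i-2,2i-1]$ provide independent copies $\xi_i$ of $\xi$, and by~\eqref{ES}
\begin{equation}\label{DH}
\exn\max_{i\le j}\xi_i\le\bigl((2j)^H-1\bigr)m.
\end{equation}
With $j=2$ this gives $\exn|\xi_1-\xi_2|=2\exn(\xi_1\vee\xi_2)-2\exn\xi\le C$, whence $\exn|\xi|\le C$.

For $y>0$ and $j=\lceil1/\pr(\xi>y)\rceil$, the left-hand side of~\eqref{DH} is at least $(1-e^{-1})y-C$. As $H\downarrow0$, the quantity $(x^H-1)/H$ decreases to $\ln x$. Hence
\begin{equation}\label{tail0}
\pr(\xi>y)\le Cy^{-8},\qquad\limsup_{H\to0}\pr(\xi>y)\le Ce^{-2y/5},
\end{equation}
where we used $(1-e^{-1})/\sqrt2>2/5$. The distribution function of $\xi$ is log-concave by Pr\'ekopa's theorem, so tightness implies a uniform exponential bound for the left tail. Thus the family of the $\xi$'s is uniformly integrable.

Let $p_H(\ell,y):=\pr(S_\ell>m+y)$. This function is concave in $\ell$. Indeed, the probability of an exceedance in a set is a submodular function of the set, and one can apply this to $[0,\ell+\delta]$ and $[\delta,\ell+2\delta]$. It is also Lipschitz in $y$, uniformly in $H$ and in bounded $\ell$. This follows from the Cameron--Martin formula, because shifting $W$ by a multiple of the indicator of $[-1,\ell+1]\times[0,1]$ adds a constant to $X^H$ on $[0,\ell]$.

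So it suffices to prove the lemma along a sequence $H\to0$ for which $p_H\to p$ locally uniformly on $(0,\infty)\times\R$. Put $\rho(y):=p(1,y)$. By Step~1, the last term in~\eqref{self} satisfies
\begin{equation}\label{fine}
\pr\Bigl(e^{-Ht}\max_{[0,\ell]}\widetilde X^H>m+y\Bigr)\to p(\ell,y+\sqrt2t),
\end{equation}
locally uniformly in $y$.

\medskip
\emph{Step 3: an approximate linear equation for $\rho$.} The quantity
\[
D(\ell,\ell',y):=p(\ell,y)+p(\ell',y)-p(\ell+\ell',y)
\]
is the limiting probability that $X^H$ exceeds $m+y$ both in $[-\ell,0]$ and in $[0,\ell']$. Let $\ep:=1/200$, and suppose that $\rho(y)\le Ce^{-ay}$ on $\R$ for some $a\in[1/3,\sqrt2]$. We claim that, for $\ell,\ell'\in(0,1]$, $y\in\R$ and a standard normal $\zeta$,
\begin{gather}
D(\ell,\ell',y)\le Ce^{-(a+3\ep)y},\qquad 0\le p(\ell,y)-\ell\rho(y)\le Ce^{-(a+3\ep)y},\label{add}\\
|\rho(y)-\rho_1(y)|\le Ce^{-(a+\ep)y},\qquad\mbox{where }\ \rho_1(y):=e\,\exn\rho(y+\sqrt2-\zeta).\label{lin}
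\end{gather}

Only $y\ge0$ needs to be considered. The event defining $D$ implies either an exceedance in $[0,e^{-t}]$, or exceedances in both $[-1,0]$ and $[e^{-t},1]$. The last two are independent given $\F_t$. So, by~\eqref{self}, \eqref{fine} and~\eqref{exp},
\begin{align*}
D&\le\exn\rho\Bigl(y+\sqrt2t-\max_{[0,e^{-t}]}X_t\Bigr)+\exn\Bigl[2e^t\rho\Bigl(y-\max_{[-1,1]}X_t\Bigr)\Bigr]^2\\
&\le Ce^{-ay-(\sqrt2a-a^2/2)t}+Ce^{-2ay+7t}.
\end{align*}
As $\sqrt2a-a^2/2\ge2/5$, the choice $t=y/25$ gives the first bound in~\eqref{add}. The second one follows from it. Indeed, $p(\ell,y)-\ell\rho(y)$ and $p(1-\ell,y)-(1-\ell)\rho(y)$ are non-negative by concavity, and their sum is $D(\ell,1-\ell,y)$.

Now take $\ell:=e^{-1-2\ep y}$ and $\zeta:=X_1(0)$. Outside an event of probability $Ce^{-y^2/C}$, one has $|X_1-\zeta|\le\ell y$ on $[0,\ell]$. By~\eqref{self} and~\eqref{fine} with $t=1$, the value $p(\ell,y)$ lies, up to that error, between the two numbers
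\[
\exn\,p(e\ell,\,y+\sqrt2-\zeta\pm\ell y).
\]
Apply~\eqref{add} to all three quantities and divide by $\ell$. We find that $\rho(y)$ lies between the numbers $\rho_1(y\pm\ell y)$, up to an error $Ce^{-(a+\ep)y}$. Differentiating the normal density gives $|\rho_1'(y)|\le Ce^{-ay}$, and~\eqref{lin} follows.

\medskip
\emph{Step 4: the tail of $\rho$.} Put $\Delta:=\rho-\rho_1$, and write $\widehat\rho(z):=\int_\R e^{zy}\rho(y)\,dy$, and similarly for $\rho_1$ and $\Delta$. Let $a_*$ be the right abscissa of convergence of $\widehat\rho$. By~\eqref{tail0}, $a_*\ge2/5$. As $\rho$ is monotone, Step~3 applies with any $a\ge1/3$ smaller than $a_*\wedge\sqrt2$. Hence $\widehat\Delta$ is analytic in the strip $0<\mathrm{Re}\,z<(a_*\wedge\sqrt2)+\ep$ and bounded on its closed substrips. For $0<\mathrm{Re}\,z<a_*\wedge\sqrt2$ we have
\[
\widehat\rho_1(z)=e^{(z-\sqrt2)^2/2}\,\widehat\rho(z),\qquad
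\widehat\rho(z)=\frac{\widehat\Delta(z)}{1-e^{(z-\sqrt2)^2/2}}.
\]
The only zero of the denominator with $|\mathrm{Re}\,z-\sqrt2|<\sqrt{2\pi}$ is the double zero at $\sqrt2$. The Laplace transform of a non-negative function is singular at its abscissa of convergence~\cite[Chapter~II, Theorem~5b]{Wi}. Therefore $a_*\ge\sqrt2$.

It follows that $\widehat\rho_1$ extends to $0<\mathrm{Re}\,z<\sqrt2+\ep$, with at most a double pole at $\sqrt2$ and with Gaussian decay in $\mathrm{Im}\,z$. In the inversion formula for $\rho_1$, move the contour to $\mathrm{Re}\,z=\beta:=\sqrt2+\ep/2$. Then use~\eqref{add} and~\eqref{lin} with $a=\sqrt2-\ep/2$. We obtain constants $\alpha\ge0$ and $\alpha'$ such that, uniformly in $\ell,\ell'\in(0,1]$ and $y\ge0$,
\begin{equation}\label{tail}
p(\ell,y)=\ell(\alpha y+\alpha')e^{-\sqrt2y}+O(e^{-\beta y}),\qquad D(\ell,\ell',y)=O(e^{-\beta y}).
\end{equation}

\medskip
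\emph{Step 5: Poisson approximation.} We show that there is a constant $\mu\ge0$ such that, for every $h\in C^1[0,T]$,
\begin{align}
\pr\bigl(|X^H|\le m+h\mbox{ on }[0,T]\bigr)&\to\exn\exp\Bigl(-\mu\int_0^Te^{-\sqrt2h}\,d(M^1_++M^1_-)\Bigr),\label{two}\\
\pr\bigl(X^H\le m+h\mbox{ on }[0,T]\bigr)&\to\exn\exp\Bigl(-\mu\int_0^Te^{-\sqrt2h}\,dM^1_+\Bigr).\label{one}
\end{align}
We prove~\eqref{two}. For~\eqref{one}, omit the events with the minus sign below.

Let $e^t$ be a large integer and $d:=\lceil t^{3/4}\rceil$. Split $[0,T]$ into consecutive cells $I_i$ of length $e^{-t}/d$. Set $y^\pm(x):=h(x)+\sqrt2t\mp X_t(x)$. By~\eqref{grad} and~(C), with probability tending to one as $t\to\infty$,
\[
\max_{[0,T]}|(y^\pm)'|\le C\sqrt t\,e^t,\qquad\int_0^Te^{t-\beta y^\pm}dx\le t^{-3/2}.
\]
We work on this event. The oscillation of $y^\pm$ on a cell is then $O(t^{-1/4})$.

Let $y_i^\pm$ be the minimum of $y^\pm$ over $I_i$ and the next $d$ cells (as many as there are). One has $y^\pm\le y_i^\pm+1$ on an interval of length $e^{-t}/(C\sqrt t)$ lying within distance $3e^{-t}$ of $I_i$. No point belongs to more than $Cd$ of these intervals. Hence
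\begin{equation}\label{err}
\sum_ie^{-\beta y_i^\pm}\le Cd\sqrt t\int_0^Te^{t-\beta y^\pm}dx\le Ct^{-1/4}.
\end{equation}
In particular, $\min y^\pm\to\infty$.

Let $A_i^\pm$ be the event that $\pm X^H>m+h$ somewhere in $I_i$. Put
\[
U_i^\pm:=\bigcup_{i<j\le i+d}A_j^\pm,\qquad A_i:=A_i^+\cup A_i^-,\qquad U_i:=U_i^+\cup U_i^-.
\]
Under $\pr_t:=\pr(\,\cdot\,|\F_t)$, the event $A_i$ is independent of $(A_j)_{j>i+d}$. Removing the events one at a time, we get
\begin{equation}\label{poi}
\Bigl|\pr_t\Bigl(\bigcap_iA_i^c\Bigr)-\prod_i\bigl(1-\pr_t(A_i)\bigr)\Bigr|
\le\sum_i\bigl[\pr_t(A_i\cap U_i)+\pr_t(A_i)\pr_t(U_i)\bigr].
\end{equation}

Let $H\to0$ with $t$ fixed. By~\eqref{self}, \eqref{fine} and~\eqref{tail}, the upper limits obey the following bounds. For equal signs, $\pr_t(A_i^\pm\cap U_i^\pm)\le D(1/d,1,y_i^\pm)\le Ce^{-\beta y_i^\pm}$. Both $\pr_t(A_i)\pr_t(U_i)$ and $\pr_t(A_i)^2$ are at most
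\[
\bigl(\rho(y_i^+)+\rho(y_i^-)\bigr)^2\le C\bigl(e^{-\beta y_i^+}+e^{-\beta y_i^-}\bigr).
\]
The probabilities of $A_i^+\cap A_i^-$ and $A_i^\pm\cap U_i^\mp$ are at most $\rho(y_i^+\vee y_i^-)\le e^{-2t+o(t)}$, because $y_i^++y_i^-\ge2\sqrt2t-C\sqrt t$. There are $e^{t+o(t)}$ cells. So, by~\eqref{err}, the sum of all these bounds over $i$ vanishes as $t\to\infty$.

Finally, the limit points of $\pr_t(A_i^\pm)$ lie between $p(1/d,\max_{I_i}y^\pm)$ and $p(1/d,\min_{I_i}y^\pm)$. By~\eqref{tail} and~\eqref{err}, the sum over $i$ of either of these equals
\[
(\alpha+o(1))\int_0^Te^{-\sqrt2h}(\sqrt2t\mp X_t)\,e^{\pm\sqrt2X_t-t}dx+o(1),\qquad t\to\infty.
\]
By (B), this converges to $\mu\int_0^Te^{-\sqrt2h}dM^1_\pm$, with $\mu$ a fixed multiple of $\alpha$. Now~\eqref{two} follows from~\eqref{poi} by bounded convergence.

\medskip
\emph{Step 6: the value of $\mu$.} Since $\xi$ is tight, \eqref{one} shows that $\mu>0$. Put
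\[
\eta:=\max_{[0,1]}(X^H+Y^H)-m,\qquad I_g:=\int_0^1e^{\gamma Y^0}dM^g_+.
\]
Applying~\eqref{one} with $h=y-Y^0$, conditionally on $Y^0$, we get $\pr(\eta\le y)\to\exn\exp(-\mu e^{-\sqrt2y}I_1)$. So $\sqrt2\eta$ converges in distribution to the sum of $\ln(\mu I_1)$ and an independent standard Gumbel variable. By~\eqref{dec}, $\exn\eta=0$. The $\eta$'s are uniformly integrable, because $|\eta-\xi|\le\max_{[0,1]}|Y^H|$. Hence
\begin{equation}\label{mean}
\gE+\ln\mu+\exn\ln I_1=0.
\end{equation}

On $[0,1]$, the field $X_\infty+Y^0$ has covariance $\ln(R/|x-x'|)+q_0(x)+q_0(x')$, where $q_0(x):=\int_0^x(1-k(r))\,dr/r$. So this field and the field from (D) have the same law once their averages over $[0,1]$ are subtracted. Thus $\ln I_g-\gamma\zeta'\deq\ln I^*_g-\gamma\zeta''$ for $g<1$, where $\zeta'$ and $\zeta''$ are these averages, both centered normal.

By (D), the variables $\ln I_g$ are uniformly integrable as $g\uparrow1$, and $\exn\ln I_1$ is the derivative at $s=0$ of the limit in (D). Write $\Psi:=G'/G$. From $\Psi(1)=(\ln2\pi-1)/2$ and $G(z+1)=\Gamma(z)G(z)$, we find
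\[
\exn\ln I_1=\Psi(1)+2\Psi(2)-\Psi(4)=\ln2\pi+\gE-7/2.
\]
By~\eqref{mean}, $\mu=\mu_*$. So~\eqref{two} with $h\equiv y$ proves the lemma.\qed

\subsection{The grid: the proof of Lemma~\ref{L4}}

Put $U:=\sqrt{c_H}\,u+y$ and $\theta:=2HU$. By~\eqref{regime}, $\theta\to\gamma$ and $HU^2=u^2-g\ln R+\gamma y+o(1)$. As $X^H(0)$ has variance $1/(2H)$, it follows that
\[
n\,\pr(X^H(0)>U)\to\nu:=\mu R^ge^{-\gamma y}.
\]
For $0\le t\le\ln n$, let $\pi_t^\pm(x):=\pr(\pm X^H(x)>U\,|\,\F_t)$, and let $\Lambda_t^\pm$ be the sum of $\pi_t^\pm(x)$ over $x\in[0,T]\cap\tau$. Given $\F_{\ln n}$, the values of $X^H$ on $\tau$ are independent, so
\[
P_T(U)=\exn\prod_{x\in[0,T]\cap\tau}\bigl(1-\pi^+_{\ln n}(x)-\pi^-_{\ln n}(x)\bigr).
\]
It is therefore enough to show that, in probability,
\begin{equation}\label{goal}
\max_x\pi^\pm_{\ln n}(x)\to0,\qquad
\Lambda^\pm_{\ln n}\to\nu\lim_{t\to\infty}\int_0^Te^{\pm\gamma X_t-gt}dx.
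\end{equation}

For $b>0$ one has $1-\Phi(z)\le(b\sqrt{2\pi})^{-1}e^{-bz+b^2/2}$, and the two sides are equivalent when $b\to\infty$ and $z-b\to0$. Apply this with $z=(U\mp X^H_t(x))/\sigma_t$ and $b=\theta\sigma_t$, where $\sigma_t^2:=e^{-2Ht}/(2H)$. We get
\begin{equation}\label{mills}
\pi_t^\pm(x)\le(1+o(1))\,\frac{\nu e^{Ht}}n\exp\Bigl(\pm\theta X^H_t(x)-\frac{\theta^2}2\exn X^H_t(x)^2\Bigr).
\end{equation}
For fixed $t$ this is an asymptotic equality, uniformly in $x\in[0,T]$. So $\Lambda_t^\pm\to\nu\int_0^Te^{\pm\gamma X_t-gt}dx$.

Choose $g'\in(g,1)$ and $r\in(1,2\wedge1/g')$, and put $\omega:=(r-1)(1-g'r)>0$. For $e^t\in\N$, split $[0,T]$ into blocks $I$ of length $e^{-t}$. Let $\Lambda(I)$ be the part of $\Lambda^\pm_{\ln n}$ that comes from $I$. For small $H$, the covariance of $\theta X^H_{\ln n}$ at two grid points is at most $C$ plus the covariance of $\sqrt{2g'}X_{\ln n}$ at any two points within $1/n$ of them. Then \eqref{mills}, Kahane's convexity inequality (see~\cite{RhVa}) and~(A) give
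\[
\sum_I\exn\Lambda(I)^r\le Ce^{-\omega t}.
\]
This sum bounds $\exn\max_x\pi^\pm_{\ln n}(x)^r$. Given $\F_t$, the variables $\Lambda(I)$ for the even blocks are independent, and so are those for the odd blocks. Also, $\exn(\Lambda^\pm_{\ln n}|\F_t)=\Lambda_t^\pm$. The von Bahr--Esseen inequality yields $\exn|\Lambda^\pm_{\ln n}-\Lambda_t^\pm|^r\le Ce^{-\omega t}$. Letting $H\to0$ and then $t\to\infty$ proves~\eqref{goal}.\qed

\appendix
\section*{Appendix}

Here we prove the estimate on which Lemma~\ref{L2} rests. Let $\xi_1,\xi_2,\ldots$ be independent standard complex normal variables. The field
\[
\Xi(\phi):=\sum_{k\ge1}(2k)^{-1/2}\bigl(\xi_ke^{ik\phi}+\bar\xi_ke^{-ik\phi}\bigr)
\]
has covariance $-\ln|e^{i\phi}-e^{i\phi'}|$. For $g\in(0,1)$, put
\[
Q_\pm:=\Gamma(1-g)\int_0^{2\pi}\!:\!e^{\pm\gamma\Xi(\phi)}\!:\frac{d\phi}{2\pi},\qquad
Z_g(\mu):=\int_\R\exn e^{-\mu(e^cQ_++e^{-c}Q_-)}dc.
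\]
The Fyodorov--Bouchaud formula, proved by Remy~\cite{Re}, gives
\begin{equation}\label{FB}
\exn Q_\pm^{-s}=\Gamma(1+gs),\qquad s>0.
\end{equation}

\begin{lem}\label{LA}
As $\mu\to\infty$, one has $\ln Z_g(\mu)=-J(g)(g\mu)^{1/(1+g)}+O(1)$, uniformly in $g\in[g_0,1)$ for any $g_0>0$.
\end{lem}

\begin{proof}
For a partition $\lambda$, viewed as the set of cells $(i,j)$ with $1\le j\le\lambda_i$, let
\[
w_\lambda(x;\theta):=\prod_{(i,j)\in\lambda}\frac{x+j-1-\theta(i-1)}{x+j-\theta i},\qquad
S(x):=\sum_\lambda w_\lambda(x;-g)^2.
\]
Steps 1--3 prove the formula of~\cite{CaLD} in the form
\begin{equation}\label{CLD}
\exn(Q_+Q_-)^{-s}=\Gamma(1+gs)^2S(gs),\qquad s>0.
\end{equation}
Step~4 turns it into a Wronskian, and Step~5 estimates that Wronskian.

\medskip
\emph{Step 1: differential equations.} Let $h=\sum_{k\ne0}t_kz^k$, $z=e^{i\phi}$, be a real trigonometric polynomial. Let $M(d\phi):=e^h:\!e^{\gamma\Xi}\!:d\phi/2\pi$, with total mass $|M|$. Set $\nu:=-s$, $\theta:=-g$ and $U:=\exn|M|^\nu$. Write $\partial_k:=\partial/\partial t_k$ for $k\ne0$, and $\partial_0:=\nu$. Then
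\begin{align*}
\partial_kU&=\nu\,\exn|M|^{\nu-1}\int z^kdM,\\
(\partial_j\partial_k-\partial_{j+k})U&=\nu(\nu-1)\,\exn|M|^{\nu-2}\int z^jdM\int z^kdM.
\end{align*}
We claim that, for $m\ge1$,
\begin{equation}\label{loop}
\Bigl[(m+\theta(\nu-m))\partial_m+\sum_{k\ne0}kt_k\partial_{k+m}+\theta\sum_{j=1}^{m-1}\partial_j\partial_{m-j}\Bigr]U=0.
\end{equation}

First replace $\Xi$ by its Poisson regularization, with covariance $C_r(\phi):=-\ln|1-re^{i\phi}|$. By the Cameron--Martin formula, the measure $\exn[|M|^{\nu-1}M(d\phi)]$ then has density
\[
e^{h(\phi)}\,\exn\Bigl(\int e^{2gC_r(\phi-\phi')}M(d\phi')\Bigr)^{\nu-1}
\]
with respect to $d\phi/2\pi$. Multiply this density by $z^m$, apply $-i\,d/d\phi$ and integrate over the circle. After symmetrization, with $z':=e^{i\phi'}$, we get
\begin{multline*}
\exn|M|^{\nu-1}\int\Bigl(m+\sum_kkt_kz^k\Bigr)z^m\,dM\\
+(\nu-1)\,\exn|M|^{\nu-2}\iint(-ig)(z^m-z'^m)\,C_r'(\phi-\phi')\,M(d\phi)M(d\phi')=0.
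\end{multline*}
As $r\uparrow1$, the last integrand stays bounded. Uniformly away from the diagonal, it converges to
\[
\frac\theta2(z^m-z'^m)\frac{z+z'}{z-z'}=\frac\theta2\Bigl(z^m+z'^m+2\sum_{j=1}^{m-1}z^jz'^{m-j}\Bigr).
\]
The limiting measure has no atoms. The negative moments of $|M|$ are bounded in $r$, by Jensen's inequality and~\eqref{FB}. So we can pass to the limit, which gives~\eqref{loop}.

\medskip
\emph{Step 2: their solution.} Put $p_k:=kt_k/\theta$ and $p'_k:=kt_{-k}/\theta$, and let $p_\lambda:=\prod_ip_{\lambda_i}$. By rotation invariance, the Taylor series of $U/U(0)$ at $h=0$ has the form
\[
\sum_{d\ge0}\ \sum_{|\lambda|=|\sigma|=d}A^{(d)}_{\lambda\sigma}\,p_\lambda p'_\sigma .
\]
Fix $\sigma$ with $|\sigma|=d\ge1$. For each $\lambda$ with $|\lambda|=d$, take~\eqref{loop} with $m=\lambda_1$, apply $\prod_{i\ge2}\partial_{\lambda_i}\prod_{i\ge1}\partial_{-\sigma_i}$, and set $h=0$. This is a square linear system for the derivatives $\prod_i\partial_{\lambda_i}\prod_i\partial_{-\sigma_i}U(0)$. Its right-hand side involves only degrees below $d$. Its matrix is $\theta\nu$ times the identity, plus a matrix that is polynomial in $\theta$ and free of $\nu$. By induction, \eqref{loop} forces $A^{(d)}$ to equal a fixed rational function of $(\nu,\theta)$, except for finitely many $\nu$ for each $\theta\ne0$.

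To identify this function, take $\theta>0$ and a large integer $\nu$. Integration by parts shows that~\eqref{loop} is also satisfied by
\[
\int\prod_{1\le a<b\le\nu}|z_a-z_b|^{2\theta}\prod_{a=1}^\nu e^{h(z_a)}d\phi_a .
\]
Let $P_\lambda$ and $P^*_\lambda$ be the Jack symmetric functions with parameter $1/\theta$ and their duals. The scalar product is the one in which the $p_\lambda$ are orthogonal, with squared norms
\[
E_\lambda:=\prod_k(k/\theta)^{m_k(\lambda)}m_k(\lambda)!,
\]
where $m_k(\lambda)$ counts the parts equal to $k$. The Cauchy identity gives $\prod_ae^{\sum_{k\ge1}t_kz_a^k}=\sum_\lambda P_\lambda(z)P^*_\lambda(p)$. By the orthogonality and norm formulas on the torus~\cite[VI.(10.35)--(10.37)]{Mac}, the degree $d$ part of the normalized integral is therefore
\[
\sum_{|\lambda|=d}w_\lambda(\theta\nu;\theta)\,P_\lambda(p)P^*_\lambda(p').
\]
So the matrix $(A^{(d)}_{\lambda\sigma}E_\sigma)$ has eigenvalues $w_\lambda(\theta\nu;\theta)$. Taking the trace of its square, we get
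\begin{equation}\label{trace}
\sum_{|\lambda|=|\sigma|=d}A^{(d)}_{\lambda\sigma}A^{(d)}_{\sigma\lambda}E_\lambda E_\sigma=\sum_{|\lambda|=d}w_\lambda(\theta\nu;\theta)^2.
\end{equation}
Both sides are rational in $(\nu,\theta)$. So~\eqref{trace} also holds for our $U$, with $\theta=-g$ and all but finitely many $\nu=-s<0$. By continuity, it holds for all $s>0$.

\medskip
\emph{Step 3: Parseval's identity.} Let $F(\xi):=Q_+^{-s}/\exn Q_+^{-s}\in L^2$. The coefficient $F_{\lambda\sigma}$ of the Wick monomial $:\!\xi_\lambda\bar\xi_\sigma\!:$ in $F$ is the corresponding Taylor coefficient of $c\mapsto\exn F(\xi+c)$. The shift by $c$ adds to $\gamma\Xi$ the function $h$ with $t_k=\sqrt{g/k}\,c_k$. Thus $F_{\lambda\sigma}=A^{(d)}_{\lambda\sigma}\prod(-\sqrt{k/g})$, the product running over the parts of $\lambda$ and $\sigma$. Hence
\begin{align*}
\exn F(\xi)F(-\xi)&=\sum_{\lambda,\sigma}F_{\lambda\sigma}F_{\sigma\lambda}\prod_k(-1)^{m_k(\lambda)+m_k(\sigma)}m_k(\lambda)!\,m_k(\sigma)!\\
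&=\sum_{d\ge0}\ \sum_{|\lambda|=|\sigma|=d}A^{(d)}_{\lambda\sigma}A^{(d)}_{\sigma\lambda}E_\lambda E_\sigma,
\end{align*}
and the series converges absolutely. Since $Q_-(\xi)=Q_+(-\xi)$, relations~\eqref{trace} and~\eqref{FB} give~\eqref{CLD}.

\medskip
\emph{Step 4: a Wronskian.} Let $K_0$ be the modified Bessel function, so that $\int_0^\infty2K_0(2\sqrt b)\,b^{s-1}db=\Gamma(s)^2$. Define $\psi_0(y):=2K_0(2e^{y/2})$ and
\[
\psi_m(y):=\psi_0(y)\int_y^\infty\psi_0(v)^{-2}\int_v^\infty e^{-gv'}\psi_0(v')\psi_{m-1}(v')\,dv'\,dv,\qquad m\ge1.
\]
Then $\psi_0''=e^y\psi_0$ and $\psi_m''=e^y\psi_m+e^{-gy}\psi_{m-1}$. As $\psi_0$ decreases, induction gives
$0\le\psi_m\le\psi_0\,(e^{-gy}/g^2)^m/m!$. So, for $b>0$, the function $\psi:=\sum_mb^m\psi_m$ solves
\begin{equation}\label{ode}
\psi''=(e^y+be^{-gy})\psi,\qquad\psi\sim\psi_0\ \mbox{ as }y\to\infty.
\end{equation}

For $x>0$ put $L_m(x):=\int_\R e^{(x+gm)y}\psi_m(y)\,dy$. Then $L_0(x)=\Gamma(x)^2$ and $L_m(x)\le C_m\Gamma(x)^2$. Integration by parts gives
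\begin{equation}\label{rec}
(x+gm)^2L_m(x)=L_m(x+1)+L_{m-1}(x).
\end{equation}
Let $S_m(x)$ be the part of $S(x)$ that comes from partitions with at most $m$ rows, and let $S_{-1}:=0$. A row $i$ of length $j$ contributes to $w_\lambda$ a factor of at most $x'/(x'+j)$, where $x':=x+g(i-1)$. So $S_m(x)\le C_mx^m$ for $x\ge1$. Removing the first column from partitions with exactly $m$ rows, we get
\begin{equation}\label{col}
S_m(x)-S_{m-1}(x)=S_m(x+1)\prod_{i=1}^m\Bigl(\frac{x+g(i-1)}{x+1+gi}\Bigr)^2.
\end{equation}

We claim that
\begin{equation}\label{Lm}
L_m(x)=\Gamma(x)^2S_m(x)\prod_{i=1}^m(x+gi)^{-2}.
\end{equation}
By~\eqref{col}, the right-hand side also satisfies~\eqref{rec}. If~\eqref{Lm} holds for $m-1$, then the difference $\delta$ of its two sides obeys $\delta(x+1)=(x+gm)^2\delta(x)$. Unless $\delta(x)=0$, the ratio $|\delta(x+j)|/\Gamma(x+j)^2$ then grows like $j^{2gm}$. But this ratio is bounded, and~\eqref{Lm} follows.

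Now let $\chi(y):=2K_0(2\sqrt b\,e^{-gy/2}/g)$, which solves $\chi''=be^{-gy}\chi$. Put $\mathcal W(b):=\int_\R e^y\chi\psi\,dy$. All terms being positive, \eqref{Lm}, \eqref{col} and~\eqref{CLD} yield
\begin{align*}
\int_0^\infty\mathcal W(b)\,b^{s-1}db&=\sum_{m\ge0}g^{2(s+m)}\Gamma(s+m)^2L_m(1+gs)\\
&=g^{2s}\Gamma(s)^2\Gamma(1+gs)^2S(gs)=g^{2s}\Gamma(s)^2\,\exn(Q_+Q_-)^{-s}.
\end{align*}
Since $Z_g(\mu)=2\exn K_0(2\mu\sqrt{Q_+Q_-})$, the function $b\mapsto Z_g(\sqrt b/g)$ has the same Mellin transform. Moreover, $\chi'\psi-\chi\psi'$ has derivative $-e^y\chi\psi$ and vanishes at $+\infty$. Therefore
\begin{equation}\label{wr}
Z_g(\mu)=\mathcal W(b)=\lim_{y\to-\infty}(\chi'\psi-\chi\psi'),\qquad b=g^2\mu^2,
\end{equation}
for almost all $\mu$. This is enough, as $Z_g$ is continuous.

\medskip
\emph{Step 5: asymptotics.} Put $\varkappa:=(g\mu)^{1/(1+g)}$ and replace $y$ by $y+2\ln\varkappa$. Then~\eqref{ode} becomes $\psi''=\varkappa^2q\psi$, with $q(y):=e^y+e^{-gy}\ge1$. One has $\int_\R|q^{-1/4}(q^{-1/4})''|\,dy\le C/g$. So the Liouville--Green theorem~\cite[Chapter~6, Theorem~2.1]{Ol} gives, uniformly in $y\in\R$ and $g\in[g_0,1)$,
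\[
\psi(y)=\sqrt{\frac\pi\varkappa}\,q(y)^{-1/4}\exp\Bigl(-2\varkappa e^{y/2}+\varkappa\int_y^\infty\bigl(\sqrt{q(v)}-e^{v/2}\bigr)dv\Bigr)\bigl(1+O(\varkappa^{-1})\bigr)
\]
and $\psi'=-\varkappa\sqrt q\,\psi\,(1+O(\varkappa^{-1}))$. As $y\to-\infty$,
\[
\chi\sim\sqrt{\pi g/\varkappa}\;e^{gy/4}\exp\bigl(-2\varkappa e^{-gy/2}/g\bigr),\qquad\chi'\sim\varkappa e^{-gy/2}\chi.
\]
Substituting into~\eqref{wr}, we obtain $Z_g(\mu)=2\pi\sqrt g\,e^{-\varkappa J}(1+O(\varkappa^{-1}))$, where
\[
J=\int_\R\bigl(e^{y/2}+e^{-gy/2}-\sqrt{q(y)}\bigr)dy.
\]
Set $a:=g/(2+2g)$, substitute $v=e^{(1+g)y}$ and integrate by parts. This gives
\[
J=\frac1g\int_0^\infty\bigl(v^{-1/2}-(1+v)^{-1/2}\bigr)v^{-a}dv=-\frac{\Gamma(1-a)\,\Gamma(a-1/2)}{g\sqrt\pi},
\]
which is the function $J(g)$ from~\eqref{fg}.
\end{proof}

\end{document}
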